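# Multiscale Decentralized Federated Learning: Polylogarithmic Local Drift on Every Connected Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized federated learning (DFL) alternates $\tau_1$ local updates with $\tau_2$ gossip steps. Its non-convex error bound contains a local drift term, whose best known coefficient on a ring is linear in the number of nodes $N$. We propose multiscale DFL (MS-DFL), which keeps the local updates and the communication budget of DFL but distributes the gossip steps over several time scales. Each node stores only its model. On every connected graph, the drift coefficient becomes $O(\tau_1-1+(\tau_1/\tau_2)\log^2N)$. For identically distributed data and fixed $\tau_1,\tau_2$, the transient time on a ring falls from $N^5$, which we prove necessary for DFL, to $N^3\log^4N$. We also prove that the squared logarithm is unavoidable on rings for all schedules invariant under rotation by two positions, even with negative weights. Without any symmetry, one logarithm is still necessary.

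**Index Terms:** Decentralized federated learning, gossip, local drift, lower bounds, non-convex optimization.

## I. Introduction

Federated learning lets many devices train one model while their data stay in place. In Federated Averaging (FedAvg) [1], each device runs several steps of stochastic gradient descent (SGD), and a server averages the results. Decentralized SGD [2] replaces the server by gossip between neighbors, and Cooperative SGD [3] combines gossip with local updates. Since gossip averages only approximately, the local models drift apart.

Liu, Chen and Zhang [4] introduced DFL, in which a round has $\tau_1$ local updates and $\tau_2$ gossip steps with a fixed matrix $\mathbf C$. Their Proposition 1 assumes that every node has unbiased gradients of the global loss. It bounds the average squared gradient norm by

$$
\frac{2\Delta}{\eta T}+\frac{\eta L\sigma^2}{N}+2\eta^2L^2\sigma^2\Big(\frac{\tau_1}{1-\zeta^{2\tau_2}}-1\Big),\tag{1}
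$$

where $\zeta$ is the second largest eigenvalue modulus of $\mathbf C$. The other symbols are defined in Sections II and IV. We call the multiplier of $\eta^2L^2\sigma^2$ the *drift coefficient*. It governs the *transient time*, the number of updates after which the error is $O(\sigma\sqrt{L\Delta/(NT)})$.

The unified analysis of [5] has the same dependence on the spectral gap as (1). The sharpest result we know for this recursion is due to Takezawa, Koloskova and Stich [6]. For $\tau_1=\tau_2=1$, they obtain the coefficient $\frac1N\sum_{i\ge2}\lambda_i^2/(1-\lambda_i^2)$, where the $\lambda_i$ are the eigenvalues of $\mathbf C$. Like the network coherence of [7], this is of order $N$ on a ring.

Other work reduces the network dependence by further means. Periodic global averaging [8] and Teleportation [9] communicate outside a fixed sparse graph. The near-optimal methods of [10]–[12] accumulate mini-batches in separate buffers instead of making local updates.

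We show that the polynomial growth of the drift coefficient can be removed by changing only the timing and the weights of the gossip steps. Our contributions are the following.

- **Design of MS-DFL:** We divide the communication budget among smoothers of geometrically increasing length. Short smoothers run often and long ones rarely. On a ring, pairwise gossip with nonnegative weights suffices.
- **Convergence Analysis of MS-DFL:** On every connected graph, we replace the coefficient in (1) by $O(\tau_1-1+(\tau_1/\tau_2)\log^2N)$. On a ring, this is exponentially smaller than the coefficients of [4]–[6].
- **Lower Bounds:** We determine, up to constants, the high-accuracy complexity of the best symmetric schedule on a ring. We also show that no sharper analysis of the original DFL can give our rate.

**Table I.** Orders of the bounds for $\tau_2=1$ and identically distributed data. Transient times are in units of $L\Delta/\sigma^2$.

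| Method | Network | Drift coefficient | Transient time |
|---|---|---|---|
| DFL [4], [5] | ring | $\tau_1N^2$ | $\tau_1^2N^7$ |
| DFL with $\tau_1=1$ [6] | ring | $N$ | $N^5$ |
| **MS-DFL** | any connected graph | $\tau_1\log^2N$ | $\tau_1^2N^3\log^4N$ |
| FedAvg with $\tau_1\ge2$, from (1) | central server | $\tau_1$ | $\tau_1^2N^3$ |

Section II gives the model and Section III the algorithm. Sections IV and V state the upper and lower bounds, Section VI discusses their scope, and Section VII concludes. Complete proofs are in the appendices.

### A. Notations

We write $\mathbf 1$ for the all-ones vector, $\mathbf e_i$ for a coordinate vector, and $\mathbf J=\mathbf 1\mathbf 1^\top/N$. The Euclidean, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm op}$. The parameters $\tau_1,\tau_2$ are positive integers, and $q=\tau_1/\tau_2$.

## II. System Model

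The $N\ge2$ nodes of a connected graph minimize $F=\frac1N\sum_iF_i$ over $\mathbb R^d$. Node $i$ holds a model $\mathbf w_t^{(i)}$ and computes a stochastic gradient $\mathbf g_t^{(i)}$ at it. These vectors are the columns of $\mathbf X_t$ and $\mathbf G_t$. All nodes start at $\mathbf u_0$.

A *one-hop matrix* is a real matrix whose rows and columns sum to one and whose off-diagonal entries vanish outside the edges of the graph. A *communication step* multiplies $\mathbf X$ on the right by a one-hop matrix.

Round $k\in\{1,\dots,K\}$ consists of $\tau_1$ local updates followed by $m_k\ge0$ communication steps, with product $\mathbf B_k$. A *schedule* is a deterministic choice of these steps that satisfies the budget

$$
m_1+\dots+m_K\le K\tau_2.\tag{2}
$$

With $T=K\tau_1$ and learning rate $\eta$, the recursion is

$$
\mathbf X_{t+1}=(\mathbf X_t-\eta\mathbf G_t)\mathbf W_t,\qquad 0\le t<T,\tag{3}
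$$

where $\mathbf W_t=\mathbf B_k$ if $t+1=k\tau_1$, and $\mathbf W_t=\mathbf I$ otherwise. DFL is the schedule $\mathbf B_k=\mathbf C^{\tau_2}$.

Our $T$ counts local updates only, whereas [4] also counts communication steps. Those steps do not move the average model, so we read (1) with our convention.

## III. Design of MS-DFL

### A. Motivation

The following informal calculation explains the design. On a ring, about a fraction $2^{-j}$ of the modes of disagreement have wavelength near $2^j$. Gradient noise accumulates in a mode until gossip removes it. Plain gossip needs about $4^j$ steps to do so, and the drift coefficient is about $q\sum_j2^{-j}4^j\approx qN$.

Accelerated gossip [13], [14] needs only about $2^j$ steps. One block length is not enough, however. If every round uses the same accelerated block of length $\tau_2$, the coefficient is about $q(\tau_2+N/\tau_2)\ge q\sqrt N$.

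We therefore give each of the $\log N$ wavelengths its own block and an equal share of the budget. A mode of wavelength $2^j$ then survives for about $q2^j\log N$ updates. Each wavelength contributes $q\log N$, and the total is $q\log^2N$.

### B. MS-DFL

**Definition 1 (Smoother family).** A smoother family with cost $\alpha$ and profile $\mu_0,\dots,\mu_D$ consists of matrices $\mathbf S_0,\dots,\mathbf S_D$ and an orthogonal decomposition $\mathbf 1^\perp=\mathcal V_0\oplus\dots\oplus\mathcal V_D$ such that:

1. $\mathbf S_j$ is a product of at most $\alpha2^j$ one-hop matrices, and $\|\mathbf S_j\|_{\rm op}\le1$;
2. $\mathbf S_j$ maps every $\mathcal V_l$ into itself, with norm at most $1/2$ when $l\le j$;
3. $\dim\mathcal V_j\le\mu_jN$.

Given such a family, define

$$
\Lambda=\Big(\sum_{j=0}^D\sqrt{2^j\mu_j}\Big)^2,\qquad
\phi_j=\frac{\tau_2}{2\alpha2^j}\Big(\sqrt{2^j\mu_j/\Lambda}+\mathbb 1\{j=D\}\Big).\tag{4}
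$$

MS-DFL applies $\mathbf S_j$ at the rate of $\phi_j$ times per round.

> **Algorithm 1: MS-DFL.** For $k=1,\dots,K$:
>
> **Local update:** Every node takes $\tau_1$ SGD steps with learning rate $\eta$.
>
> **Inter-node communication:** For $j=0,\dots,D$, apply $\mathbf X\leftarrow\mathbf X\mathbf S_j$ exactly $\lfloor k\phi_j\rfloor-\lfloor(k-1)\phi_j\rfloor$ times.

Since $\sum_j\alpha2^j\phi_j=\tau_2$, the budget (2) holds for every $K$.

### C. Two Smoother Families

*1) Polynomial smoothers.* Let $\mathbf C$ be a symmetric one-hop matrix with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N\ge-1$. For $m=2^j$, set

$$
\mathbf S_j=\prod_{l=1}^{m}\big[\mathbf I-\gamma_l(\mathbf I-\mathbf C)\big],\qquad
\gamma_l=\Big(1-\cos\frac{2\pi l}{2m+1}\Big)^{-1}.\tag{5}
$$

For $i\ge2$, the *level* of $\lambda_i$ is the least $j\ge0$ with $(1-\lambda_i)/2\ge4^{-j}$. Let $N\mu_j$ be the number of eigenvalues of level $j$, and let $D$ be the largest level.

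*2) Tree smoothers.* Fix a rooted spanning tree, and call a node together with its children a *group*. The groups headed at even depth partition the nodes. So do the groups headed at odd depth, once the root is added as a singleton. Let $\mathbf P_0,\mathbf P_1$ be the orthogonal projections that average within these two partitions. Set

$$
\mathbf S_j=(\mathbf R_0\mathbf R_1)^{3\cdot2^j},\qquad
\mathbf R_e=\mathbf I-\omega_j(\mathbf I-\mathbf P_e),\qquad
\omega_j=\frac{2}{1+2^{-j}}.\tag{6}
$$

To apply $\mathbf R_e$, the children send their models to the head, which returns the group mean. For one fixed $j$, this is classical over-relaxation [15], [16].

If the tree is a path rooted at an endpoint, each $\mathbf R_e$ is a pairwise gossip step with nonnegative weights. On an even ring, the two perfect matchings may be used as the partitions instead.

## IV. Convergence Analysis

### A. Preliminaries

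**Assumption 1.**

1. Each $F_i$ is $L$-smooth, and $F(\mathbf u_0)-\inf F\le\Delta$.
2. Given the past, the $\mathbf g_t^{(i)}$ are independent, with means $\nabla F_i(\mathbf w_t^{(i)})$ and variances at most $\sigma^2$, where $\sigma>0$.
3. $\frac1N\sum_i\|\nabla F_i(\mathbf w)-\nabla F(\mathbf w)\|^2\le\kappa^2$ for all $\mathbf w$.

The setting of (1) is the case $\kappa=0$. No convexity is assumed.

### B. The Average Model

Let $\mathbf u_t=\mathbf X_t\mathbf 1/N$. Under every schedule, $\mathbf u_{t+1}=\mathbf u_t-\eta\mathbf G_t\mathbf 1/N$. As in [4], we measure the error by

$$
\mathcal E=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\mathbf u_t)\|^2 .
$$

### C. Convergence Results

**Proposition 1 (Convergence of MS-DFL).** *Let Assumption 1 hold. For tree smoothers on any connected graph, put*

$$
\Gamma=\tau_1-1+384\,q\log_2^2(12N),\qquad H=\tau_1+288\,qN.\tag{7}
$$

*For polynomial smoothers, put*

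$$
\Gamma=\tau_1-1+\tfrac83\,q\Lambda,\qquad H=\tau_1+12\,q/\sqrt{1-\lambda_2}.\tag{8}
$$

*In either case, if $\eta LH\le1/2$, then Algorithm 1 satisfies*

$$
\mathcal E\le\underbrace{\frac{2\Delta}{\eta T}+\frac{\eta L\sigma^2}{N}}_{\text{synchronous SGD}}
+\underbrace{8\eta^2L^2\big(\sigma^2\Gamma+\kappa^2H^2\big)}_{\text{local drift}}.\tag{9}
$$

*Moreover, $\frac1{NT}\sum_{t,i}\mathbb E\|\nabla F(\mathbf w_t^{(i)})\|^2$ is at most four times the right side of (9).*

*Proof outline.* Lemma 1 bounds the error of any schedule in terms of its matrix products. The noise enters through Frobenius norms, so each subspace $\mathcal V_j$ is charged according to its dimension and its own smoothing rate. The gradients enter through operator norms, which $\mathbf S_D$ controls. Lemmas 2 and 3 verify Definition 1 for the two families. Appendix A gives the details. ∎

**Remark 1 (Impact of $\tau_1,\tau_2$).** The coefficient in (1) reaches the order $\tau_1$ of FedAvg only when $\tau_2$ is of order $1/(1-\zeta)$, which is $N^2$ on a ring. By (7), an average of $\log^2N$ steps per round suffices on every graph.

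**Corollary 1.** *Let $\kappa=0$ and $\epsilon\le L\Delta$. With a suitable $\eta$, MS-DFL achieves $\mathcal E\le\epsilon$ with*

$$
T=O\Big(\frac{L\Delta\sigma^2}{N\epsilon^2}+\frac{L\Delta\sigma\sqrt\Gamma}{\epsilon^{3/2}}+\frac{L\Delta H}{\epsilon}\Big).\tag{10}
$$

*With tree smoothers, its transient time is $O\big(N^3(\tau_1+q\log^2N)^2L\Delta/\sigma^2\big)$.*

*Proof.* For (10), take

$$
\eta=\min\Big\{\frac1{2LH},\ \frac{N\epsilon}{3L\sigma^2},\ \frac{\sqrt\epsilon}{L\sigma\sqrt{24\Gamma}}\Big\}
$$

and round $6\Delta/(\eta\epsilon)$ up to a multiple of $\tau_1$. For the transient time, take $\eta=\sqrt{N\Delta/(L\sigma^2T)}$. Once $T\ge(N^3\Gamma^2+4NH^2)L\Delta/\sigma^2$, we have $\eta LH\le1/2$ and $\eta L\Gamma\le1/N$. ∎

**Remark 2 (Impact of the topology).** Polynomial smoothers adapt to the spectrum. An eigenvalue $\lambda$ of level $j$ satisfies $4^j<8/(1-\lambda)$, so Cauchy–Schwarz gives

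$$
\Lambda\le2\sum_j4^j\mu_j\le\frac{16}N\sum_{i\ge2}\frac1{1-\lambda_i}.
$$

Thus $\Lambda$ is always at most a constant times one plus the coefficient of [6].

On a ring with weights $1/3$, the values $(1-\lambda)/2$ are $\frac23\sin^2(\pi l/N)\ge l^2/N^2$ for $|l|\le N/2$. Hence $\mu_j\le4\cdot2^{-j}$, $2^D<2N$ and $\Lambda=O(\log^2N)$. On a square two-dimensional torus with uniform weights, $\mu_j=O(4^{-j})$ and $\Lambda=O(1)$, while [6] gives order $\log N$.

The factor $N$ in $H$ can be removed by using fewer nodes, an idea found in [9], [12].

**Corollary 2.** *Let $\kappa=0$ and $\epsilon\le L\Delta$. On any connected graph, run MS-DFL with tree smoothers on a connected set of $n=\min\{N,1+\lceil\sigma/\sqrt{q\epsilon}\rceil\}$ nodes. Their average model achieves $\mathcal E\le\epsilon$ with*

$$
T=O\Big(\frac{L\Delta\sigma^2}{N\epsilon^2}+\frac{L\Delta\sigma\sqrt{\tau_1-1+q\ln^2n}}{\epsilon^{3/2}}+\frac{L\Delta\tau_1}{\epsilon}\Big).
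$$

*Proof.* Apply (10) with $n$ nodes. Then use $qn\le2\tau_1+\sigma\sqrt{q/\epsilon}$ and $1/n\le1/N+\sqrt{q\epsilon}/\sigma$. ∎

## V. Lower Bounds for Communication Schedules

Call a schedule on a ring *symmetric* if each of its one-hop matrices commutes with rotation by two positions. Negative weights and matrices of arbitrary norm are allowed. This class contains DFL with uniform weights, the corresponding polynomial smoothers, and the matching version of (6).

**Proposition 2 (Lower bounds on a ring).** *There are absolute constants $c>0$ and $N_0$ with the following property. Consider a ring with $N\ge N_0$ nodes, and let*

$$
\tau_2\le\sqrt N,\qquad 0<\epsilon\le\min\Big\{\frac{L\Delta}{2500},\ \frac{\sigma^2}{qN^2}\Big\}.\tag{11}
$$

*Fix $K$, a schedule and $\eta\in(0,1/L]$. Suppose that $\mathcal E\le\epsilon$ on every instance of Assumption 1 with $\kappa=0$ and $d\le2$. Then*

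$$
T\ge c\Big(\frac{L\Delta\sigma^2}{N\epsilon^2}+\frac{L\Delta\sigma\sqrt{\tau_1-1+V}}{\epsilon^{3/2}}\Big),\tag{12}
$$

*where one may take*

- *(a) $V=q\ln N$ for every schedule;*
- *(b) $V=q\ln^2N$ for every symmetric schedule;*
- *(c) $V=\sqrt{q\sigma^2/(N\epsilon)}$ for DFL with weights $1/3$.*

*Proof outline.* We construct a two-dimensional loss on which widely spread local models keep the average model away from stationary points. This bounds $\eta$ in terms of the noise that the schedule leaves at the nodes. Part (a) follows because information travels one hop per step. For (b), a Poisson integral limits the total damping that a schedule can supply over all wavelengths. Part (c) uses the diffusive spread of plain gossip. Appendix B gives the details. ∎

**Corollary 3.** *For $N\ge N_0$ and under (11), the least $T$ that guarantees $\mathcal E\le\epsilon$ for $\kappa=0$, over all symmetric schedules and all $\eta\le1/L$, is*

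$$
\Theta\Big(\frac{L\Delta\sigma^2}{N\epsilon^2}+\frac{L\Delta\sigma\sqrt{\tau_1-1+q\ln^2N}}{\epsilon^{3/2}}\Big).
$$

*MS-DFL attains this order. No schedule, symmetric or not, improves on it by more than a factor $O(\sqrt{\ln N})$.*

*Proof.* Use (10) with polynomial smoothers and Remark 2. By (11), $H=O(qN)=O(\sigma^2/(N\epsilon))$, so the first term of (10) dominates the third. The lower bounds are parts (b) and (a). ∎

**Remark 3 (Transient times).** Fix $L\Delta/\sigma^2$ and let $N$ be large. Linear speedup means $T=O(L\Delta\sigma^2/(N\epsilon^2))$. Within (11), part (b) shows that it requires $\epsilon=O(\sigma^2/(N^2(\tau_1-1+q\ln^2N)))$. For DFL, part (c) shows that it requires $\epsilon=O(\sigma^2/(qN^3))$. For fixed $\tau_1,\tau_2$, these accuracies correspond to $T=\Omega(N^3\ln^4N)$ and $T=\Omega(N^5)$.

## VI. Discussion

Our optimality statements concern recursion (3) with a common constant learning rate. Methods that accumulate gradients [10]–[12] lie outside this class, and we do not improve their bounds.

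On a line, MS-DFL comes close to them. Let a gradient take unit time and a communication step take time $\tau_1$, and set $\tau_2=1$. The total time is then at most $2T$. For $\sigma^2\ge\tau_1\epsilon$, Corollary 2 is within a factor $O(\log N)$ of the time of Fragile SGD, which is optimal among zero-respecting methods up to a logarithm [12].

For schedules without symmetry, a gap between $\log N$ and $\log^2N$ remains in the drift coefficient. We have not optimized the constants, and $N_0$ is very large. The results describe scaling with $N$, and we report no experiments.

## VII. Conclusion

The polynomial network dependence of the drift coefficient in DFL comes from repeating the same communication stage in every round. Spreading the same budget over several time scales reduces it to $\log^2N$ on every connected graph. On rings, this order is optimal among symmetric schedules.

## Appendix A. Proof of Proposition 1

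### A. Preliminaries of Proof

Let $\mathbf E_t=\mathbf X_t(\mathbf I-\mathbf J)$, and for $s<t$ let $\mathbf\Phi_{s,t}=(\mathbf I-\mathbf J)\mathbf W_s\cdots\mathbf W_{t-1}$. Every $\mathbf W_t$ commutes with $\mathbf J$, and $\mathbf E_0=\mathbf 0$. Therefore

$$
\mathbf E_t=-\eta\sum_{s<t}\mathbf G_s\mathbf\Phi_{s,t}.\tag{13}
$$

All iterates have finite second moments, by smoothness and induction.

We use the two-projection theorem [17] in the following form. Given two orthogonal projections on a finite-dimensional Euclidean space, the space is an orthogonal sum of lines and planes invariant under both. On each plane, both projections have rank one, and their ranges meet at an angle $\vartheta\in(0,\pi/2)$.

### B. The Supporting Lemmas

The first lemma extends the use of independent noise in [6] to arbitrary schedules.

**Lemma 1.** *Let Assumption 1 hold. Suppose that $\frac1N\sum_{s<t}\|\mathbf\Phi_{s,t}\|_{\rm F}^2\le\Gamma$ for all $t$. Suppose also that all row and column sums of the array $(\|\mathbf\Phi_{s,t}\|_{\rm op})_{s<t}$ are at most $H$, where $H\ge1$. If $\eta LH\le1/2$, then both conclusions of Proposition 1 hold.*

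*Proof.* Put $Z^2=\frac1{NT}\sum_{t<T}\mathbb E\|\mathbf E_t\|_{\rm F}^2$. Let $\bar{\mathbf G}_t$ have columns $\nabla F_i(\mathbf w_t^{(i)})$, and let $\mathbf h_t=\bar{\mathbf G}_t\mathbf 1/N$. Conditioning on the past, smoothness and $\eta L\le1$ give

$$
\begin{aligned}
\mathbb E_tF(\mathbf u_{t+1})-F(\mathbf u_t)
&\le-\eta\langle\nabla F(\mathbf u_t),\mathbf h_t\rangle+\frac{\eta^2L}2\Big(\|\mathbf h_t\|^2+\frac{\sigma^2}N\Big)\\
&\le-\frac\eta2\|\nabla F(\mathbf u_t)\|^2+\frac\eta2\|\mathbf h_t-\nabla F(\mathbf u_t)\|^2+\frac{\eta^2L\sigma^2}{2N}.
\end{aligned}
$$

Since $\|\mathbf h_t-\nabla F(\mathbf u_t)\|^2\le L^2\|\mathbf E_t\|_{\rm F}^2/N$, summing yields

$$
\mathcal E\le\frac{2\Delta}{\eta T}+\frac{\eta L\sigma^2}N+L^2Z^2.\tag{14}
$$

In (13), split $\mathbf G_s$ into $\mathbf G_s-\bar{\mathbf G}_s$ and $\bar{\mathbf G}_s$. The noise vectors are uncorrelated across nodes and times, so

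$$
\mathbb E\Big\|\sum_{s<t}(\mathbf G_s-\bar{\mathbf G}_s)\mathbf\Phi_{s,t}\Big\|_{\rm F}^2\le\sigma^2N\Gamma .
$$

For the other part, $\mathbf 1^\top\mathbf\Phi_{s,t}=\mathbf 0$ lets us subtract $\nabla F(\mathbf u_s)\mathbf 1^\top$ from $\bar{\mathbf G}_s$. This gives

$$
\|\bar{\mathbf G}_s\mathbf\Phi_{s,t}\|_{\rm F}\le\|\mathbf\Phi_{s,t}\|_{\rm op}\big(L\|\mathbf E_s\|_{\rm F}+\sqrt N\kappa\big).
$$

A nonnegative matrix with row and column sums at most $H$ has operator norm at most $H$. Minkowski's inequality therefore gives

$$
Z\le\eta\sigma\sqrt\Gamma+\eta H(LZ+\kappa).
$$

As $\eta LH\le1/2$, we get $Z^2\le8\eta^2(\sigma^2\Gamma+\kappa^2H^2)$. With (14), this proves (9). The claim on the local models follows from $\|\nabla F(\mathbf w)\|^2\le2\|\nabla F(\mathbf u)\|^2+2L^2\|\mathbf w-\mathbf u\|^2$. ∎

**Lemma 2.** *The matrices (5) form a smoother family with $\alpha=1$ and $2^D\le\sqrt{8/(1-\lambda_2)}$.*

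*Proof.* Let $\mathcal V_l$ be spanned by the eigenvectors of level $l$. On an eigenvector with $\lambda=\cos\vartheta$, where $0<\vartheta\le\pi$, the matrix $\mathbf S_j$ acts as

$$
\frac{\sin((2m+1)\vartheta/2)}{(2m+1)\sin(\vartheta/2)}.
$$

Indeed, this is a polynomial of degree $m$ in $\lambda$ with the same roots as (5) and the same value at $1$. Its modulus is at most $1$. At level $l\le j$ we have $\sin(\vartheta/2)\ge2^{-j}=1/m$, so the modulus is at most $1/2$. The bound on $D$ follows from the definition of a level. ∎

**Lemma 3.** *The matrices (6) form a smoother family with $\alpha=12$, $\mu_j=12\cdot2^{-j}$ and $D=\lfloor\log_2(6N)\rfloor$.*

*Proof.* **Cost.** A group with $n\ge2$ nodes is a star, whose Laplacian $\mathcal L$ has eigenvalues in $\{0,1,n\}$. On this group, $\mathbf R_e=p(\mathcal L)$, where

$$
p(x)=1-\omega_j+\omega_j(1-x)(1-x/n).
$$

Since $p(0)=1$ and $p(1)\le0$, the roots of $p$ are real and nonzero. Thus $p(\mathcal L)=(\mathbf I-\gamma\mathcal L)(\mathbf I-\gamma'\mathcal L)$ for real $\gamma,\gamma'$. The groups of a partition are disjoint, so $\mathbf R_e$ is a product of two one-hop matrices. Its eigenvalues lie in $\{1,1-\omega_j\}$, so $\|\mathbf R_e\|_{\rm op}\le1$.

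**Counting slow modes.** Let $\mathbf A=2\mathbf I-\mathbf P_0-\mathbf P_1$. We claim that for every $s>0$, $\mathbf A$ has at most $3Ns$ eigenvalues below $s^2$ on $\mathbf 1^\perp$.

The form $\mathbf x^\top\mathbf A\mathbf x$ is the sum, over all groups, of the squared deviations from the group mean. Join the members of each group by an auxiliary path. These paths form a tree on all nodes, and the squared differences of $\mathbf x$ along its edges sum to at most $4\mathbf x^\top\mathbf A\mathbf x$.

Take a closed walk that traverses each auxiliary edge twice. Its length is $n\le2N$. If $\mathbf y$ lists the values of $\mathbf x$ along the walk, then

$$
\|\mathbf y\|\ge\|\mathbf x\|,\qquad\sum_{l\in\mathbb Z_n}(y_l-y_{l+1})^2\le8\,\mathbf x^\top\mathbf A\mathbf x .
$$

For the two matchings of an even ring, the ring itself is a walk with these properties.

Suppose that $\mathbf A$ has $k$ eigenvalues below $s^2$ on $\mathbf 1^\perp$. Adding the vector $\mathbf 1$ and using the min–max principle, the Laplacian of the $n$-cycle has at least $k+1$ eigenvalues below $8s^2$. Its eigenvalues are $4\sin^2(\pi l/n)\ge16l^2/n^2$ for $-n/2<l\le n/2$. Hence $k\le\sqrt2\,ns\le3Ns$, as claimed. In particular, $\mathbf A$ is positive definite on $\mathbf 1^\perp$.

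**Levels.** Apply the two-projection theorem on $\mathbf 1^\perp$. Put the lines in $\mathcal V_0$. Put a plane in $\mathcal V_j$ for the least $j$ with $\sin\vartheta\ge2^{-j}$. On such a plane, $\mathbf A$ has the eigenvalue $1-\cos\vartheta\le\sin^2\vartheta<4^{1-j}$. So there are at most $6N2^{-j}$ planes of level $j$, which gives $\mu_j$ and $D$.

**Contraction.** Let $s=2^{-j}$, $m=3/s$ and $r=(1-s)/(1+s)\le e^{-2s}$. Then $\mathbf R_e=(1+r)\mathbf P_e-r\mathbf I$. No line is fixed by both projections. Hence $\mathbf R_0\mathbf R_1$ acts on each line as $-r$ or $r^2$, and $r^m\le e^{-6}$.

On a plane, the restriction $\mathbf M$ of $\mathbf R_0\mathbf R_1$ has determinant $r^2$ and trace $(1+r)^2\cos^2\vartheta-2r$. If $\sin\vartheta\ge s$, this trace lies in $[-2r,2r]$, so both eigenvalues have modulus $r$.

The singular values of $\mathbf M$ are at most $1$ and have product $r^2$, so $\|\mathbf M\|_{\rm F}^2\le1+r^4$. The off-diagonal entry of its Schur form thus has modulus at most $1-r^2\le4s$. It follows that

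$$
\|\mathbf M^m\|_{\rm op}\le r^m+4sm\,r^{m-1}\le e^{-6}+12e^{-4}<\tfrac12 .\qquad∎
$$

### C. Proof of Proposition 1

Suppose that $\mathbf W_s\cdots\mathbf W_{t-1}$ contains the communication stages of $h$ rounds. For fixed $t$, at most $\tau_1-1$ values of $s$ give $h=0$, and at most $\tau_1$ values give each $h\ge1$. The same holds for the values of $t$ when $s$ is fixed.

Any $h$ consecutive stages contain at least $\lfloor h\phi_j\rfloor$ copies of $\mathbf S_j$. By Definition 1,

$$
\frac1N\|\mathbf\Phi_{s,t}\|_{\rm F}^2\le\min\Big\{1,\sum_j\mu_j4^{-\lfloor h\phi_j\rfloor}\Big\},\qquad
\|\mathbf\Phi_{s,t}\|_{\rm op}\le2^{-\lfloor h\phi_D\rfloor}.
$$

For $b>1$ and $\phi>0$,

$$
\sum_{h\ge1}b^{-\lfloor h\phi\rfloor}\le\int_0^\infty b^{-\lfloor x\phi\rfloor}dx=\frac b{(b-1)\phi}.
$$

Using (4) and omitting levels with $\mu_j=0$, we obtain

$$
\frac1N\sum_{s<t}\|\mathbf\Phi_{s,t}\|_{\rm F}^2\le\tau_1-1+\frac{4\tau_1}3\sum_j\frac{\mu_j}{\phi_j}\le\tau_1-1+\frac83\alpha q\Lambda .
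$$

The row and column sums of the operator norms are at most $\tau_1+2\tau_1/\phi_D\le\tau_1+4\alpha q2^D$.

Lemma 2 now gives (8). Lemma 3 gives $\Lambda=12(D+1)^2\le12\log_2^2(12N)$ and $2^D\le6N$, hence (7). Lemma 1 completes the proof. ∎

## Appendix B. Proof of Proposition 2

### A. Preliminaries of Proof

The hypotheses of Proposition 2 hold throughout, and all nodes have the same loss. Set

$$
M=\Big\lfloor\frac{10^{-6}\sigma^2}{N\epsilon}\Big\rfloor,\qquad
K_0=\Big\lfloor\frac{10^{-6}N}{\tau_2}\Big\rfloor,\qquad
\nu_{t,i}=\sum_{s=\max(0,t-M)}^{t-1}\|\mathbf W_s\cdots\mathbf W_{t-1}\mathbf e_i\|^2 .
$$

By (11), $M\ge\tau_1K_0$, and $K_0\ge N^{1/3}$ when $N_0$ is large. For $k\tau_1\le t<(k+1)\tau_1$, it follows that

$$
\nu_{t,i}\ge t-k\tau_1+\tau_1\sum_{h=1}^{\min(k,K_0-1)}\|\mathbf B_{k-h+1}\cdots\mathbf B_k\mathbf e_i\|^2.\tag{15}
$$

Unless a domain is shown, integrals in $\theta$ are over $[-\pi,\pi]$. Those written without $d\theta$ use the measure $d\theta/2\pi$.

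### B. The Supporting Lemmas

**Lemma 4.** *We have $\eta T\ge\Delta/(4\epsilon)$ and $T\ge L\Delta\sigma^2/(32N\epsilon^2)$. In particular, $T\ge10M$ and $K\ge10K_0$.*

*Proof.* Take $F(w)=aw^2/2$ with $a=\frac12\min\{L,1/(\eta T)\}$, exact gradients, and $u_0^2=2\Delta/a$. For $t<T$,

$$
F'(u_t)^2=2a\Delta(1-\eta a)^{2t}\ge a\Delta/2 .
$$

Since $\epsilon<L\Delta/4$, the first claim follows. It implies $T\ge\eta LT\ge625$.

Next take $F(w)=Lw^2/2$ and $u_0=0$, with additive Gaussian noise of variance $\sigma^2$. Then

$$
\mathbb EF'(u_t)^2=\frac{\eta^2L^2\sigma^2}N\sum_{s<t}(1-\eta L)^{2s}\ge\frac{\eta L\sigma^2}{2N}\big(1-e^{-2\eta Lt}\big).
$$

The last factor is at least $3/4$ for $t\ge T/2$, which covers at least a third of the indices. Thus $\epsilon\ge\eta L\sigma^2/(8N)$. Together with the first claim, this gives the second. The remaining claims follow from (11). ∎

Noise-induced bias was used for convex FedAvg lower bounds in [18]. The next lemma uses a periodic non-convex loss, so that no stability assumption on the schedule is needed.

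**Lemma 5.** *If $\nu_{t,i}\ge U>0$ for at least one fifth of the pairs $(t,i)$ with $0\le t<T$, then*

$$
T\ge\frac{L\Delta\sigma\sqrt U}{1200\,\epsilon^{3/2}}.
$$

*Proof.* By Lemma 4, it suffices to rule out $\eta>300\sqrt\epsilon/(L\sigma\sqrt U)$. Suppose that this inequality holds.

**The instance.** Let $\varrho=200\sqrt\epsilon/L$, and define

$$
f(x,y)=\frac{y^2}2+1-\cos x+\frac18\sin y\cos2x,\qquad F(\mathbf w)=\frac{L\varrho^2}2f(\mathbf w/\varrho).
$$

Start at the origin, and add independent $\mathcal N(\mathbf 0,\frac{\sigma^2}2\mathbf I_2)$ noise to the gradients. The Hessian of $f$ has norm at most $7/4$, and $f(0,0)-\inf f\le1/8$. So $F$ is $L$-smooth, with initial gap at most $2500\epsilon/L\le\Delta$. Also $\|\nabla F\|^2=10^4\epsilon\|\nabla f\|^2$.

We use the coordinates $(x,y)=\mathbf w/\varrho$ and write $\bar y_t$ for the second coordinate of $\mathbf u_t/\varrho$.

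**Small gradients force $\bar y_t$ to be negative.** With $\chi=\cos y\cos2x$,

$$
f_x=\sin x\,\big(1-\tfrac12\sin y\cos x\big),\qquad f_y=y+\chi/8 .
$$

Hence $\sin^2x\le4f_x^2$ and $y^2/2\le f_y^2+1/64$, which give

$$
\chi\ge1-\frac{y^2}2-2\sin^2x\ge\frac{63}{64}-8\|\nabla f\|^2 .
$$

So $y\le\|\nabla f\|+\|\nabla f\|^2-63/512$ everywhere. Since $\mathcal E\le\epsilon$,

$$
\frac1T\sum_{t<T}\mathbb E\bar y_t\le10^{-2}+10^{-4}-\frac{63}{512}<-0.112.\tag{16}
$$

**Spread makes $\chi$ small.** Let $\chi_{t,i}$ be the expectation of $\chi$ at node $i$ and time $t$. Fix a pair with $\nu_{t,i}\ge U$, and condition on the state at time $\max(0,t-M)$. From that time on, compare the true process with a reference process in which $\nabla f$ is replaced by $(0,y)$.

In the reference process, the two coordinates are independent. The coordinate $x$ at $(t,i)$ is Gaussian with variance $\eta^2\sigma^2\nu_{t,i}/(2\varrho^2)\ge1$. Thus $|\mathbb E\chi|\le|\mathbb E\cos2x|\le e^{-2}$ in that process.

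At any point, the two oracle means differ by a vector of squared norm at most $2\cdot10^4\epsilon$. By the chain rule, the Kullback–Leibler divergence between the laws of the at most $NM$ oracle answers is at most $2\cdot10^4NM\epsilon/\sigma^2\le0.02$. By Pinsker's inequality, their total variation distance is at most $0.1$.

The answers determine the iterates by the same rule in both processes. Therefore $\chi_{t,i}\le e^{-2}+0.2<2/5$.

**The contradiction.** Put $\beta=\eta L/2$. Communication preserves averages, so

$$
\mathbb E\bar y_{t+1}=(1-\beta)\mathbb E\bar y_t-\frac\beta{8N}\sum_i\chi_{t,i},\qquad\bar y_0=0 .
$$

With $a_s=1-(1-\beta)^{T-1-s}\in[0,1]$, this gives

$$
\frac1T\sum_{t<T}\mathbb E\bar y_t=-\frac1{8NT}\sum_{s,i}a_s\chi_{s,i}\ge-\frac18\Big(\frac45+\frac15\cdot\frac25\Big)=-0.11,
$$

contrary to (16). ∎

The last lemma is a version of the Poisson integral constraints of feedback control [19].

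**Lemma 6.** *Let $p$ be a trigonometric polynomial of degree at most $m$ with $p(0)=1$. For $\delta\in(0,1)$, put $r=1-\delta$ and $\mathcal K(\theta)=(1-r^2)/|e^{\mathrm i\theta}-r|^2$. Then $\int\mathcal K\ln|p|^2\ge-4m\delta$.*

*Proof.* Factor $e^{\mathrm im\theta}p(\theta)$ as a polynomial in $e^{\mathrm i\theta}$. To a root $z$, assign $a=1/z$ if $|z|\ge1$ and $a=\bar z$ otherwise. This writes $|p(\theta)|$ as a product of at most $2m$ factors $|1-ae^{\mathrm i\theta}|/|1-a|$, with $|a|\le1$ and $a\ne1$.

By Poisson's formula and $\operatorname{Re}\frac a{1-a}\ge-\frac12$,

$$
\int\mathcal K\ln\frac{|1-ae^{\mathrm i\theta}|}{|1-a|}=\ln\Big|1+\frac{\delta a}{1-a}\Big|\ge\ln\Big(1-\frac\delta2\Big)\ge-\delta .
$$

Summing over the factors proves the lemma. ∎

### C. Proof of Proposition 2

Lemma 4 gives the first term of (12). By (15), at least half of the pairs have $\nu_{t,i}\ge(\tau_1-1)/2$, so Lemma 5 gives the contribution of $\tau_1-1$. In each of the three cases, it remains to show that one fifth of the pairs have $\nu_{t,i}=\Omega(V)$.

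**Part (a).** Call $k$ *heavy* if $m_{k-h+1}+\dots+m_k>4\tau_2h$ for some $h\le k$. Take the largest heavy index and a corresponding interval, and repeat to the left of that interval. The resulting intervals are disjoint and cover all heavy indices. By (2), at most $K/4$ indices are heavy. So more than $K/2$ indices $k\in[K_0,K)$ are not heavy.

For such $k$, the vector $\mathbf B_{k-h+1}\cdots\mathbf B_k\mathbf e_i$ has at most $9\tau_2h$ nonzero entries, and they sum to one. Its squared norm is at least $1/(9\tau_2h)$. Then (15) gives

$$
\nu_{t,i}\ge\frac q9\ln K_0\ge\frac q{27}\ln N .
$$

**Part (b).** Cut the rounds into consecutive windows of $K_0$ rounds, discarding the remainder. Call a window *light* if it has at most $10\tau_2K_0$ communication steps. By (2) and $K\ge10K_0$, light windows cover at least $4/5$ of the rounds.

Fix a light window and renumber its rounds from $1$. Define

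$$
\mathbf\Sigma_0=\mathbf 0,\qquad\mathbf\Sigma_k=\mathbf B_k^\top(\mathbf\Sigma_{k-1}+\mathbf I)\mathbf B_k,\qquad
\psi_k=(\mathbf\Sigma_k)_{11}+(\mathbf\Sigma_k)_{22}.
$$

For $k<K_0$, (15) gives $\nu_{t,i}\ge\tau_1(\mathbf\Sigma_k)_{ii}$ throughout round $k+1$. By symmetry, this is at least $\tau_1\psi_k/2$ for at least half of the nodes. Put

$$
\psi=\frac{10^{-5}\ln^2N}{\tau_2},\qquad\mathcal A=\{1\le k<K_0:\psi_k<\psi\}.
$$

We show that $|\mathcal A|\le K_0/4$. We may assume that $\mathcal A$ is nonempty, and we let $k^*=\max\mathcal A$.

*Fourier representation.* Lift each one-hop matrix to a tridiagonal operator on sequences indexed by $\mathbb Z$. The lifts commute with the shift by two. The window has fewer than $N/2$ steps, so lifting preserves the column norms of all products, and hence the diagonal of each $\mathbf\Sigma_k$.

For each $\theta$, consider the two-dimensional space of sequences with $x(n+2)=e^{2\mathrm i\theta}x(n)$, with squared norm $\frac12(|x(1)|^2+|x(2)|^2)$. The lifted operators preserve this space, and transposes restrict to adjoints. Let $v_k(\theta)$ be the norm of the positive semidefinite restriction of $\mathbf\Sigma_k$. The trace of that restriction integrates to $\psi_k$, so

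$$
\int v_k\le\psi_k.\tag{17}
$$

*Small variance forces damping.* On this space, $\mathbf\Sigma_k\preceq\frac{v_k}{1+v_k}(\mathbf\Sigma_k+\mathbf I)$. With $\mathbf\Psi_k=\mathbf B_1\cdots\mathbf B_k$, induction on $k$ gives

$$
\mathbf\Psi_k^*\mathbf\Psi_k\preceq\Big(\prod_{l=1}^k\frac{v_l}{1+v_l}\Big)(\mathbf\Sigma_k+\mathbf I).
$$

Let $x_\theta(n)=e^{\mathrm in\theta}$ and $p(\theta)=\langle x_\theta,\mathbf\Psi_{k^*}x_\theta\rangle$. This is a trigonometric polynomial of degree at most $10\tau_2K_0$ with $p(0)=1$. Since $\frac v{1+v}\le e^{-1/(1+v)}$, we obtain

$$
\sum_{k\in\mathcal A}\frac1{1+v_k}\le\ln(1+v_{k^*})-\ln|p|^2 .
$$

*Total damping is limited.* Integrate this inequality against $\mathcal K$ with $\delta=N^{-3/4}$. We have $\int\mathcal K=1$ and $\mathcal K\le2/\delta$. Jensen's inequality, (17) and Lemma 6 give

$$
\sum_{k\in\mathcal A}\int\frac{\mathcal K}{1+v_k}\le\ln\frac{2(1+\psi)}\delta+40\tau_2K_0\delta\le41\tau_2K_0\delta.\tag{18}
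$$

The last step holds for large $N_0$, because $\tau_2K_0\delta=\Omega(N^{1/4})$ while the logarithm is $O(\ln N)$.

To bound each term on the left from below, let $I=[-N^{-1/2},N^{-1/2}]$. Since $\sqrt{\mathcal K(\theta)}\ge\sqrt\delta/(\delta+|\theta|)$,

$$
\int_I\sqrt{\mathcal K}\ge\frac{\sqrt\delta\,\ln N}{4\pi}.
$$

For $k\in\mathcal A$ and large $N_0$, we have $\int_I(1+v_k)\le N^{-1/2}+\psi\le2\psi$, using $\tau_2\le\sqrt N$. By Cauchy–Schwarz,

$$
\int\frac{\mathcal K}{1+v_k}\ge\frac{\delta\ln^2N}{32\pi^2\psi}\ge300\,\tau_2\delta .
$$

Comparison with (18) gives $|\mathcal A|\le K_0/4$.

At least half of the indices $0\le k<K_0$ in each light window therefore have $\psi_k\ge\psi$. So a fraction at least $\frac45\cdot\frac12\cdot\frac12=\frac15$ of all pairs satisfy $\nu_{t,i}\ge\tau_1\psi/2=\Omega(q\ln^2N)$.

**Part (c).** Let $t\ge M$, which covers at least $9/10$ of the indices. Each of the $M$ products in $\nu_{t,i}$ equals $\mathbf C^m$ for some $m\le\bar m:=2M/q$.

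The vector $\mathbf C^m\mathbf e_i$ is the law of a random walk whose displacement has variance $2m/3$. By Chebyshev's inequality, it has mass at least $5/6$ within distance $2\sqrt{\bar m}$ of $i$. This set has at most $5\sqrt{\bar m}$ nodes, so $\|\mathbf C^m\mathbf e_i\|^2\ge1/(8\sqrt{\bar m})$. Hence

$$
\nu_{t,i}\ge\frac{\sqrt{qM}}{12}=\Omega\Big(\sqrt{\frac{q\sigma^2}{N\epsilon}}\Big).
$$

In all three cases, Lemma 5 gives the remaining term of (12). ∎
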